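# Linear Descent of the Stabilized Proximal Point Method via One Triangle

Claude

*Autonomous unpublished manuscript*

## Abstract

The trust-region Proximal Point Method (TRPPM) of Li, Gruntkowska and Richtárik (2026) reduces the optimality gap of a convex function at a linear rate until the iterates come within one radius of the solution set. The original proof relies on subdifferential calculus and on a study of the proximal displacement. The shortest alternative we know reduces the method to ball minimization, and then estimates distances and function values separately. We give a direct proof in two steps. A one-line comparison shows that each step has full length. A single triangle then gives the distance estimate and the value estimate together. The proof uses no subgradient of the objective and no result about ball minimization. It gives the theorem in full, with the factor $1-t/d_0$ in place of $(1+t/d_0)^{-1}$. We also recover the guarantees for fixed regularization and for strongly convex objectives.

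## 1. Introduction

Many tasks in learning and signal processing take the form
$$\min_{x\in\mathbb R^n} f(x),$$
where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. We assume that the set $\mathcal X_\star$ of minimizers is nonempty and write $f_{\inf}$ for the optimal value. When $f$ is not smooth, a basic tool is the proximal operator.

**Definition 1.1.** For $\lambda>0$, the point $\operatorname{prox}_{f/\lambda}(x)$ is the unique minimizer of $z\mapsto f(z)+\frac\lambda2\|z-x\|^2$ over $\mathbb R^n$.

Iterating this map gives the Proximal Point Method (PPM) (Rockafellar, 1976), whose rate for constant $\lambda$ can be sublinear. Li et al. (2026) confine each step to the closed Euclidean ball $\mathcal B_{t_k}(x_k)$:
$$x_{k+1}\in\operatorname*{arg\,min}_{z\in\mathcal B_{t_k}(x_k)}\Big\{f(z)+\frac{\lambda_k}{2}\|z-x_k\|^2\Big\}.\tag{TRPPM}$$

Their main result (Theorem 4.4 there) fixes $t_k\equiv t$ and takes $0<\lambda_k\le\lambda_k^\star$, where $\lambda_k^\star$ is a parameter for which the unconstrained proximal step from $x_k$ has length $t$. It states that if $\operatorname{dist}(x_K,\mathcal X_\star)>t$, then
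$$f(x_K)-f_{\inf}\le\Big(1+\frac t{d_0}\Big)^{-K}\big(f(x_0)-f_{\inf}\big),\qquad d_0:=\operatorname{dist}(x_0,\mathcal X_\star).\tag{1}$$

**Example 1.2.** Let $f(x)=|x|$ and $x_0>2t$. Then $\lambda_0^\star=1/t$, and every $\lambda_0\le 1/t$ gives the same point $x_1=x_0-t$. The gap is multiplied by $q=1-t/d_0$, and $x_1=qx_0$.

The proofs of (1) known to us establish three things in turn: the constraint is active, the iterates do not move away from a minimizer, and the gap contracts. We show that the last two need only one argument.

The example suggests the point to look at. Place a minimizer at the origin and normalize $f(0)=0$. Consider a step from $x$ to $u$, and let $q=f(u)/f(x)$ be the contraction it achieves. In general $u\ne qx$, but *the triangle with vertices $x$, $u$, $qx$ has an angle of at least $90^\circ$ at $u$*. The opposite side, of length $(1-q)\|x\|$, is therefore the longest. Comparing it with the side $[u,x]$ bounds $q$. Comparing it with the side $[u,qx]$ gives $\|u\|\le\|x\|$.

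## 2. Contributions

Our contribution is the proof. The rates below either appear in the work reviewed in Section 3 or follow from it.

- **One triangle gives both estimates.** Lemma 4.2 obtains the distance bound and the contraction from the same inequality, for arbitrary parameters. The argument is about as long as the known geometric proof of the distance bound alone.

- **One line handles the parameter rule.** Lemma 4.5 computes the step for every $\lambda_k\le\lambda_k^\star$. It replaces three results: monotonicity of the displacement in $\lambda$, attainment on the boundary of the ball, and the reduction to the Broximal Point Method (BPM).

- **No strength is lost.** We prove (1) under its original hypotheses and with a smaller factor. We also prove the other two theorems of Li et al. (2026). Expanding the same angle inequality gives the sharper estimate that Richtárik and Li (2026) derive from subgradients.

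Section 3 reviews earlier proofs, Section 4 states the results, and Section 5 concludes. The complete proof of (1), including the existence of $\lambda_k^\star$, is in Appendices D.1–D.4. Appendix C discusses BPM.

**Table 1.** Ingredients of three proofs of (1). The middle route combines Li et al. (2026, Lemma C.1) with the argument of Carmon et al. (2020) or Richtárik and Li (2026).

| Task | Li et al. (2026) | Route through BPM | This paper |
|---|---|---|---|
| Use $\lambda_k\le\lambda_k^\star$ | monotone displacement, boundary attainment | the same, then TRPPM = BPM | one comparison |
| Bound distances | sum rule, normal cone, three-point identity | an angle, or a radial subgradient | an angle |
| Contract the gap | two subgradient inequalities, Cauchy–Schwarz | separate segment argument | the same angle |
| Resulting factor | $(1+t/d_0)^{-1}$ | $1-t/d_0$ | $1-t/d_0$ |

## 3. The many proofs of linear descent

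**Subgradient proofs.** BPM is the case $\lambda_k=0$ of TRPPM. Gruntkowska et al. (2025) prove (1) for it by finding a subgradient at $x_{k+1}$ parallel to the step and testing it at $x_k$ and at a minimizer. Li et al. (2026) extend this argument to $\lambda_k>0$. To use their parameter rule, they also establish the range, monotonicity, limits and continuity of the proximal displacement as a function of $\lambda$.

**Geometric proofs.** The closest earlier argument is that of Carmon et al. (2020, Appendix A), written for ball minimization of a strictly convex function. It has two parts. An obtuse angle in the triangle $x_k,x_{k+1},x_\star$ bounds the distance to the minimizer $x_\star$. A comparison with a feasible point of the segment $[x_k,x_\star]$ then gives the factor $1-t/d_0$.

Richtárik and Li (2026, Theorem 3.1) prove this rate for all proper closed convex functions with a minimizer, and note that $|x|$ attains it in one step. Combined with the reduction of TRPPM to BPM, this is the simplest earlier route to (1) that we know. We keep the idea of the obtuse angle but move the third vertex, which makes the second part unnecessary. Gruntkowska et al. (2026) study the original triangle for nonconvex objectives.

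**Projections onto sublevel sets.** A proximal step is known to be a projection onto a sublevel set (see Daniilidis et al., 2015). For BPM, Richtárik and Li (2026, inequality (24)) record the resulting Pythagorean inequality at every point of that set. Our inequality (5) is its analogue at one particular point. That point, obtained by interpolating to a prescribed level, is familiar from error bounds under Slater's condition (Robinson, 1975). What we have not seen before is its use to obtain both estimates at once.

**Multipliers and penalties.** Our existence proof for $\lambda_k^\star$ is the textbook construction of a Lagrange multiplier. This reading of $\lambda_k^\star$ appears in Richtárik and Li (2026, Proposition 1.1(vi)). Lemma 4.5 is a variant of Lagrangian sufficiency (Everett, 1963). The strongly convex case uses a standard comparison along a segment, as in Nesterov (2013).

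## 4. Convergence Theory of TRPPM

The following assumption is in force in every statement.

**Assumption 4.1.** The objective $f$ is proper, closed and convex, $\mathcal X_\star\neq\emptyset$, and $x_0\in\operatorname{dom}f$.

The last condition costs nothing, since otherwise the right side of (1) is infinite. For a run of TRPPM, write
$$\mathcal E_k:=f(x_k)-f_{\inf},\qquad d_k:=\operatorname{dist}(x_k,\mathcal X_\star),\qquad s_k:=\|x_{k+1}-x_k\|.$$
The center $x_k$ is feasible and pays no penalty, so $\mathcal E_{k+1}\le\mathcal E_k<\infty$. In particular, if an iterate is not optimal, then no earlier iterate is optimal.

**Lemma 4.2 (Triangle).** *Let $\lambda_k\ge0$ and $t_k\in[0,\infty]$ be arbitrary, and suppose that $x_{k+1}\notin\mathcal X_\star$. Then for every $x_\star\in\mathcal X_\star$,*
$$\|x_{k+1}-x_\star\|\le\|x_k-x_\star\|\qquad\text{and}\qquad \mathcal E_{k+1}\le\Big(1-\frac{s_k}{\|x_k-x_\star\|}\Big)\mathcal E_k.\tag{2}$$
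*In particular, the minimizer nearest to $x_k$ gives*
$$d_{k+1}\le d_k\qquad\text{and}\qquad\mathcal E_{k+1}\le\Big(1-\frac{s_k}{d_k}\Big)\mathcal E_k.\tag{3}$$

It remains only to determine the step length $s_k$.

### 4.1. Fixing $t_k\equiv t$

**Definition 4.3.** Following Li et al. (2026), the *displacement* is $\phi(\lambda,x):=\|x-\operatorname{prox}_{f/\lambda}(x)\|$ for $\lambda>0$, and $\phi(0,x):=\operatorname{dist}(x,\mathcal X_\star)$. Given $t>0$, we call $\lambda^\star>0$ *critical at $x$* if $\phi(\lambda^\star,x)=t$.

The next lemma serves only to show that the parameter rule can be met.

**Lemma 4.4 (Existence).** *If $x\in\operatorname{dom}f$ and $\operatorname{dist}(x,\mathcal X_\star)>t>0$, then some $\lambda^\star$ is critical at $x$.*

As in Example 1.2, lowering the parameter below a critical value does not change the step.

**Lemma 4.5 (Full step).** *If $t_k=t$, $\lambda_k^\star$ is critical at $x_k$, and $0\le\lambda_k\le\lambda_k^\star$, then $x_{k+1}=\operatorname{prox}_{f/\lambda_k^\star}(x_k)$. In particular, $s_k=t$.*

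Lemmas 4.2 and 4.5 give the main theorem.

**Theorem 4.6** (cf. Li et al., 2026, Theorem 4.4). *Run TRPPM with $t_k\equiv t>0$. Whenever $d_k>t$, choose $0<\lambda_k\le\lambda_k^\star$, where $\lambda_k^\star$ is any critical value at $x_k$. Then for every $K$ with $d_K>t$,*
$$\mathcal E_K\le\Big(1-\frac t{d_0}\Big)^K\mathcal E_0\le\Big(\frac1{1+t/d_0}\Big)^K\mathcal E_0.$$

Example 1.2 attains the first bound for $K=1$.

### 4.2. Fixing $\lambda_k\equiv\lambda$

In the second regime of Li et al. (2026), the radius is chosen below the displacement at every point that the method can visit outside the target neighborhood.

**Definition 4.7.** Fix any $\bar x\in\mathcal X_\star$. For $0<\varepsilon\le d_0$ and $\lambda\ge0$, let
$$\mathcal S_\varepsilon:=\{x:\ \|x-\bar x\|\le\|x_0-\bar x\|,\ \operatorname{dist}(x,\mathcal X_\star)\ge\varepsilon\},\qquad m_f(\varepsilon,\lambda):=\min_{x\in\mathcal S_\varepsilon}\phi(\lambda,x).$$

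If $\varepsilon>d_0$, the run starts inside the target neighborhood and there is nothing to prove.

**Theorem 4.8** (cf. Li et al., 2026, Theorem 4.12). *Let $\lambda\ge0$, $0<\varepsilon\le d_0$ and $\theta\in(0,1]$. Then $t:=\theta\,m_f(\varepsilon,\lambda)$ is positive, and TRPPM with $\lambda_k\equiv\lambda$ and $t_k\equiv t$ satisfies*
$$\mathcal E_{k+1}\le\frac{\mathcal E_k}{1+t/d_0}\qquad\text{whenever } d_k\ge\varepsilon.$$

### 4.3. Strongly Convex Case

Under strong convexity, the curvature of $f$ pays for the penalty, so the step need not have full length.

**Theorem 4.9** (cf. Li et al., 2026, Theorem 4.23). *Run TRPPM from $x_0\notin\mathcal X_\star$ with arbitrary $\lambda_k\ge0$ and $t_k\in[0,\infty]$.*

1. *For every minimizer $x_\star\ne x_{k+1}$,*
$$\mathcal E_{k+1}\le\Big(1+\frac{s_k}{\|x_{k+1}-x_\star\|}\Big)^{-1}\mathcal E_k.$$
2. *If $f$ is $\mu$-strongly convex with $\mu>0$, then, with the convention $\mu/0=\infty$,*
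$$\mathcal E_K\le\mathcal E_0\prod_{k=0}^{K-1}\Big(1+\min\Big\{\frac{t_k}{d_0},\frac\mu{\lambda_k}\Big\}\Big)^{-1}.$$

## 5. Conclusion

Linear descent of TRPPM follows from two observations. Below a critical parameter the step does not depend on the parameter, so it has full length. The triangle with vertices $x$, $u$, $qx$ then controls both the distance to a minimizer and the contraction factor $q$. We have not revisited the explicit estimates of $\lambda_k^\star$ and $m_f$ in Li et al. (2026), which the three theorems do not need.

## A. Notation

When a single step is under discussion, we write $x:=x_k$, $u:=x_{k+1}$ and
$$F_\lambda(z):=f(z)+\frac\lambda2\|z-x\|^2.$$
Thus $u$ minimizes $F_{\lambda_k}$ over $\mathcal B_{t_k}(x)$, where $\mathcal B_\infty(x)=\mathbb R^n$.

To *normalize at* $x_\star\in\mathcal X_\star$ means to translate the variable and subtract a constant from $f$, so that $x_\star=0$ and $f(0)=0$. This changes no gap and no distance.

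## B. Facts

The proof of Theorem 4.6 uses neither of these textbook facts. They are needed only for Theorem 4.8 and for steps with $\lambda_k=0$.

**Fact B.1.** A local minimizer of a convex function, at which the function is finite, is a global minimizer.

**Fact B.2** (Bauschke and Combettes, 2017, Chapter 12). For proper closed convex $f$ and $\lambda>0$, the map $\operatorname{prox}_{f/\lambda}$ is $1$-Lipschitz on $\mathbb R^n$, and its fixed points are exactly the minimizers of $f$.

## C. Relationship to BPM

Lemma 4.5 allows $\lambda_k=0$. Hence the BPM step, every TRPPM step with $\lambda_k\le\lambda_k^\star$, and the PPM step with parameter $\lambda_k^\star$ are the same point. The equivalence of the methods observed by Li et al. (2026, Lemma C.1) is thus a by-product of our proof.

The triangle also contains the following refinement, which Richtárik and Li (2026, Theorems 3.3 and 3.4) prove for BPM using a radial subgradient.

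**Corollary C.1.** *In the setting of Theorem 4.6,*
$$d_{k+1}^2\le d_k^2-t^2\,\frac{\mathcal E_k+\mathcal E_{k+1}}{\mathcal E_k-\mathcal E_{k+1}}\quad\text{for }k<K,\qquad\text{and}\qquad\mathcal E_K\le e^{-2K^2t^2/d_0^2}\,\mathcal E_0.$$

## D. Proofs of Lemmas and Theorems

### D.1. Proof of Lemma 4.2

Normalize at $x_\star$. Since $0<f(u)\le f(x)<\infty$, we have $x\ne0$ and $q:=f(u)/f(x)\in(0,1]$. By convexity, $f(qx)\le qf(x)=f(u)$, and so $f\le f(u)$ on the segment $[u,qx]$.

Let $\lambda_k>0$. No point $z$ of this segment is closer to $x$ than $u$ is, since such a point would be feasible and would have $F_{\lambda_k}(z)<F_{\lambda_k}(u)$. Hence the quadratic $\tau\mapsto\|x-u-\tau(qx-u)\|^2$ has nonnegative derivative at $0$:
$$\langle x-u,\;qx-u\rangle\le0.\tag{4}$$
The two vectors in (4) differ by $(1-q)x$, so
$$\|x-u\|^2+\|qx-u\|^2\le(1-q)^2\|x\|^2.\tag{5}$$
Keeping only the first term gives $q\le1-\|x-u\|/\|x\|$. Keeping only the second gives $\|u\|\le\|qx\|+(1-q)\|x\|=\|x\|$. These are the two claims in (2).

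The case $\lambda_k=0$, which Theorem 4.6 does not need, differs only in why no closer point $z$ exists. Such a point would minimize $f$ over the ball and lie in its interior. Fact B.1 would then give $f(u)=f(z)=0$, a contradiction. ∎

### D.2. Proof of Lemma 4.4

For $r\ge0$, let $h(r):=\min\{f(z):\|z-x\|^2\le r\}$. The minimum is attained because $f$ is closed, and it lies in $[f_{\inf},f(x)]$. The function $h$ is nonincreasing, and it is convex because $f$ and $\|\cdot-x\|^2$ are. It therefore has a supporting line at the interior point $r=t^2$, with some slope $-\lambda^\star/2\le0$.

Let $v\in\mathcal B_t(x)$ attain $h(t^2)$. For every $z$,
$$f(z)\ge h(\|z-x\|^2)\ge f(v)-\frac{\lambda^\star}2\big(\|z-x\|^2-t^2\big).$$
Since $v\notin\mathcal X_\star$, we must have $\lambda^\star>0$. Taking $z=v$ then forces $\|v-x\|=t$. The display now says that $v=\operatorname{prox}_{f/\lambda^\star}(x)$. ∎

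### D.3. Proof of Lemma 4.5

Write $\lambda=\lambda_k$ and $\lambda^\star=\lambda_k^\star$. The point $v:=\operatorname{prox}_{f/\lambda^\star}(x)$ is the unique minimizer of $F_{\lambda^\star}$, and $\|v-x\|=t$. For every other $z\in\mathcal B_t(x)$,
$$F_\lambda(z)=F_{\lambda^\star}(z)-\frac{\lambda^\star-\lambda}2\|z-x\|^2>F_{\lambda^\star}(v)-\frac{\lambda^\star-\lambda}2\,t^2=F_\lambda(v).$$
Hence $u=v$. ∎

### D.4. Proof of Theorem 4.6

Since $x_K$ is not optimal, (3) holds for every $k<K$. Its first half gives $t<d_K\le d_k\le d_0$. The parameter rule therefore applies at step $k$, and $s_k=t$ by Lemma 4.5. The second half of (3) now gives $\mathcal E_{k+1}\le(1-t/d_0)\mathcal E_k$. Iterate, and use $0<1-a\le(1+a)^{-1}$ for $a=t/d_0$. ∎

### D.5. Proof of Theorem 4.8

The function $\phi(\lambda,\cdot)$ is continuous and vanishes only on $\mathcal X_\star$. This follows from Fact B.2 if $\lambda>0$, and from the definition if $\lambda=0$. The set $\mathcal S_\varepsilon$ is compact, contains $x_0$ and is disjoint from $\mathcal X_\star$. Hence $t>0$.

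Let $d_k\ge\varepsilon$. We may assume $u\notin\mathcal X_\star$, since otherwise $\mathcal E_{k+1}=0$. Lemma 4.2, applied to the earlier steps, gives $d_k\le d_0$ and $x\in\mathcal S_\varepsilon$. Thus $\phi(\lambda,x)\ge t$.

If $s_k<t$, then $u$ minimizes $F_\lambda$ globally by Fact B.1. This would mean $u\in\mathcal X_\star$ if $\lambda=0$, and $\phi(\lambda,x)=s_k<t$ if $\lambda>0$. Both are excluded, so $s_k=t$. Now (3) gives
$$\mathcal E_{k+1}\le(1-t/d_0)\,\mathcal E_k\le(1+t/d_0)^{-1}\mathcal E_k.\qquad∎$$

### D.6. Proof of Theorem 4.9

We prove both parts one step at a time. We may assume $u\notin\mathcal X_\star$, since otherwise $\mathcal E_{k+1}=0$.

For part 1, substitute $\|x-x_\star\|\le s_k+\|u-x_\star\|$ into the second inequality of (2).

For part 2, normalize at the unique minimizer. Then $\|x\|\le d_0$ by (3). Let $\rho:=\min\{t_k/d_0,\mu/\lambda_k\}$. This is finite, because $t_k=\infty$ and $\lambda_k=0$ together would make $u$ optimal.

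Put $\tau:=\rho/(1+\rho)$. Then $\tau\|x\|\le t_k$, so $(1-\tau)x$ is feasible, and $\lambda_k\tau\le\mu(1-\tau)$. Strong convexity gives
$$f(u)\le F_{\lambda_k}\big((1-\tau)x\big)\le(1-\tau)f(x)-\frac\mu2\tau(1-\tau)\|x\|^2+\frac{\lambda_k}2\tau^2\|x\|^2\le\frac{f(x)}{1+\rho}.$$
Iterating over $k<K$ proves the claim. ∎

### D.7. Proof of Corollary C.1

Let $k<K$ and normalize at the minimizer nearest to $x$. By Appendix D.4, $s_k=t$ and $q_k:=\mathcal E_{k+1}/\mathcal E_k\in(0,1)$. Put $\delta:=\|x\|^2-\|u\|^2$, so that $\delta\le d_k^2-d_{k+1}^2$.

Since $2\langle x-u,x\rangle=\delta+t^2$ and $2\langle x-u,u\rangle=\delta-t^2$, inequality (4) reads $q_k(\delta+t^2)\le\delta-t^2$. With $a_k:=(1-q_k)/(1+q_k)\in(0,1)$, this gives
$$t^2/a_k\le\delta\le d_k^2-d_{k+1}^2,$$
which is the first claim.

Summing gives $\sum_{k<K}1/a_k\le d_0^2/t^2$. By the Cauchy–Schwarz inequality, $\sum_{k<K}a_k\ge K^2t^2/d_0^2$. Finally, $q_k=(1-a_k)/(1+a_k)\le e^{-2a_k}$, and multiplying over $k<K$ gives the second claim. ∎
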